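# Physics-informed learning under mixing: a short proof without chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Scampicchio, Toso, Rickenbach, Anderson and Zeilinger (2025) bound the excess risk of physics-informed least squares on a dependent trajectory by a Sobolev-rate term, which vanishes with the physical residual, plus a term of order $1/T$. We derive these bounds, in probability and in expectation, from a count of visits to small cubes, one Gaussian integral and the Sobolev inequality. The argument also shortens the burn-in and needs less smoothness.

The original proof uses a global elliptic estimate that does not follow from its assumptions, and we show that the printed statement is false in dimension two and higher. Under that estimate, and with the tuning used in the original proof, we obtain the full conclusion. Without the estimate, the same argument gives one additional term, which cannot be removed.

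## 1 Introduction

When an unknown function nearly solves a known differential equation, it is natural to add the residual of the equation to the least-squares cost. Scampicchio et al. (2025), cited below as [STR], study this estimator on a trajectory $X_{t+1}=f_\star(X_t)+W_t$ in dimension $n$. Their main result (Theorems 5.1 and 5.2 there) says that a small residual $\Psi_\star=\|\mathscr Df_\star\|^2$ speeds up learning, and that dependence affects only the burn-in time. The proof combines entropy numbers of Sobolev balls, hypercontractive Fourier nets, a localization of the regularizer and two chaining arguments.

The loss and the penalty are both quadratic, and we use this to dispense with those tools.

> **Theorem (Informal).** Let $s>n/2$ be the Sobolev order and $d=2s/(2s+n)$. For a suitable regularization parameter, and after a burn-in,
> $$\|\hat f-f_\star\|^2\lesssim \Psi_\star^{\,1-d}\,T^{-d}+T^{-2s/(2s+m)},$$
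> with constants that do not depend on mixing. Here $m=0$ under the elliptic estimate used in [STR], which gives their bound. For an elliptic operator without boundary conditions, $m=n-1$.

The second term cannot always be replaced by $1/T$. Proposition 5.3 gives Markov chains that satisfy every printed assumption of [STR] and on which no estimator attains the printed rate. What we prove is therefore a corrected statement, and Section 5.3 lists the differences.

Sections 2 and 3 fix the setting. Section 4 proves a general error bound from three lemmas, and Section 5 converts it into rates. Section 6 discusses earlier work. The lemmas and the counterexamples are proved in the appendix.

## 2 Problem set-up

### 2.1 Input domain and trajectory distribution

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain ([STR] write $d_X$ for $n$). Such a domain satisfies
$$\operatorname{vol}(\Omega\cap B(x,\eta))\ge c\eta^n,\qquad \operatorname{vol}\{y\in\Omega:\operatorname{dist}(y,\partial\Omega)\le u\}\le Cu\tag{2.1}$$
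for $x\in\Omega$, $0<\eta\le1$ and $u>0$. The inputs $X_0,\dots,X_{T-1}$ take values in $\Omega$.

**Assumption 1.** The law $\mu_t$ of each $X_t$ has a density on $\Omega$ with values in $[\underline\kappa,\overline\kappa]\subset(0,\infty)$.

Put $\mu=\frac1T\sum_t\mu_t$ and $\hat\mu=\frac1T\sum_t\delta_{X_t}$. We write $\mu(g)$ and $\hat\mu(g)$ for the integrals of $g$.

### 2.2 Spaces of functions

For $h:\Omega\to\mathbb R^{d_Y}$, let
$$\|h\|^2=\mu(|h|^2),\qquad \|h\|_T^2=\hat\mu(|h|^2),\qquad \|h\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha h\|^2 .$$
By Assumption 1, the first and third norms are equivalent to their Lebesgue versions.

**Assumption 2.** The order $s$ is an integer with $s>n/2$. ([STR] require $s\ge2n$.)

We use two textbook facts. First, there is an extension operator from $\Omega$ to $\mathbb R^n$ that is bounded on both $L^2$ and $H^s$ (Stein, 1970, Chapter VI, Theorem 5). We identify $h$ with its extension. Plancherel's theorem and the inequality $u^{2j}\le1+u^{2s}$ for $j\le s$ then give, for all $\eta>0$,
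$$\sum_{|\alpha|\le s}\eta^{2|\alpha|}\|\partial^\alpha h\|_{L^2(\mathbb R^n)}^2\le C\big(\|h\|^2+\eta^{2s}\|h\|_{H^s}^2\big).\tag{2.2}$$

Second, the Sobolev imbedding (Adams and Fournier, 2003, Theorem 4.12), rescaled to a cube $Q$ of side $\eta$, reads
$$\eta^n\sup_Q|h|^2\le C\sum_{|\alpha|\le s}\eta^{2|\alpha|}\|\partial^\alpha h\|_{L^2(Q)}^2.\tag{2.3}$$
Subtracting the mean of $h$ on $Q$ and using Poincaré's inequality gives
$$\eta^n\sup_{x,y\in Q}|h(x)-h(y)|^2\le C\sum_{1\le|\alpha|\le s}\eta^{2|\alpha|}\|\partial^\alpha h\|_{L^2(Q)}^2.\tag{2.4}$$

## 3 Problem statement

**Measurement model.** We observe $X_t$ and $Y_t=f_\star(X_t)+W_t$ for $0\le t<T$. The dynamical system is the case $Y_t=X_{t+1}$.

**Assumption 3.** There is a filtration $(\mathcal G_t)$ such that $X_t$ and $W_{t-1}$ are $\mathcal G_t$-measurable and $\mathbb E[e^{\langle u,W_t\rangle}\mid\mathcal G_t]\le e^{\sigma^2|u|^2/2}$ for all $u\in\mathbb R^{d_Y}$, where $\sigma>0$.

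**The learning problem.** Let $V$ be a closed subspace of $H^s(\Omega;\mathbb R^{d_Y})$ that contains $C_c^\infty(\Omega;\mathbb R^{d_Y})$. In [STR], $V$ is the whole space; a smaller $V$ encodes boundary conditions. Let $\mathscr F=\{f\in V:\|f\|_{H^s}\le\rho\}$. For $\lambda>0$, the estimator is any measurable choice of
$$\hat f\in\arg\min_{f\in\mathscr F}\ \frac1T\sum_t|Y_t-f(X_t)|^2+\lambda\Psi(f).$$

**The regularizer.** Here $\Psi(f)=\|\mathscr Df\|^2$ and $(\mathscr Df)_i=\sum_{|\alpha|\le s}p_{i,\alpha}\partial^\alpha f_i$, with bounded measurable coefficients. We write $\Psi_\star=\Psi(f_\star)$.

**Assumption 4.** One of the following cases holds, and it defines the integer $m$.

- **(a)** $m=0$. For some $K$, every $h\in V$ satisfies $\|h\|_{H^s}^2\le K(\Psi(h)+\|h\|^2)$.
- **(b)** $m=n-1$. The coefficients of order $s$ are continuous on $\overline\Omega$, and $\sum_{|\alpha|=s}p_{i,\alpha}(x)\xi^\alpha\neq0$ for all $i$, $x\in\overline\Omega$ and $\xi\in\mathbb R^n\setminus\{0\}$.
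- **(c)** $m=n$. Nothing more is assumed about $\mathscr D$.

Case (a) is inequality (C.2) of [STR], on which their proof rests. It is the classical a priori estimate for a regular elliptic boundary value problem. Case (b) is ellipticity alone, and it implies (a) when $n=1$.

**Assumption 5.** $f_\star\in\mathscr F$.

**Sample dependence.** We keep the persistence condition of [STR], which comes from Samson (2000).

**Assumption 6.** There is $S\ge1$ such that, for all $\xi\ge0$ and all $g=|f|^2$ with $f\in\mathscr F$,
$$\mathbb E\,e^{-\xi T\hat\mu(g)}\le\exp\big(-\xi T\mu(g)+\tfrac12\xi^2ST\mu(g^2)\big).$$

**Conventions.** We write $v=\sigma^2/T$ and $\langle W,h\rangle_T=\frac1T\sum_t\langle W_t,h(X_t)\rangle$. The positive constants $c,C,C_0$ depend only on $s,n,d_Y,\Omega,\underline\kappa,\overline\kappa,\mathscr D$ and, in case (a), on $K$. They never depend on $T,S,\sigma,\rho,\lambda,\delta$ or $f_\star$.

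## 4 Error bounds

Assumptions 1–6 are in force in this section and the next.

### 4.1 The idea

Fix a resolution $\epsilon\in(0,1]$ and give $V$ the deterministic Hilbert norm
$$\|h\|_*^2=\|h\|^2+\lambda\Psi(h)+\epsilon^{2s}\|h\|_{H^s}^2 .$$
Because the penalty is part of the norm, we never have to localize the hypothesis class.

The first lemma compares the true and empirical norms. It holds as soon as every small cube receives half of its expected number of visits.

**Lemma 4.1.** Outside an event of probability at most $C\epsilon^{-n}e^{-cT\epsilon^n/S}$, every $h\in V$ satisfies
$$\|h\|^2\le 8\cdot3^n\|h\|_T^2+\epsilon^{2s}\|h\|_{H^s}^2 .$$

The noise enters through an offset complexity over the whole linear space:
$$M=\sup_{h\in V}\big\{2\langle W,h\rangle_T-\|h\|_T^2-\|h\|_*^2\big\}.$$
This is the maximum of a concave quadratic, so a Gaussian integral controls it. Call a bounded, measurable, non-random function $k$ an *envelope* if $|h(x)|^2\le k(x)\|h\|_*^2$ for all $h\in V$ and $x\in\Omega$.

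**Lemma 4.2.** For every envelope $k$, we have $M\le v\,(d_Y\hat\mu(k)+2U)$, where $U\ge0$ satisfies $\mathbb P(U>u)\le e^{-u}$ for all $u\ge0$.

The third lemma is the only place where Assumption 4 is used.

**Lemma 4.3.** There is an envelope $k$ such that $\hat\mu(k)\le C(\lambda^{-n/(2s)}+\epsilon^{-m})$ outside an event of probability at most $e^{-T\epsilon^n/(2S)}$.

The three lemmas are proved in Appendices A, B and C.

### 4.2 Result in probability and in expectation

**Theorem 4.4.** Let $\lambda>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Set
$$R=\lambda\Psi_\star+\rho^2\epsilon^{2s}+v\big(\lambda^{-n/(2s)}+\epsilon^{-m}\big),\qquad \gamma=C\epsilon^{-n}e^{-cT\epsilon^n/S}.$$
With probability at least $1-\delta-\gamma$,
$$\|\hat f-f_\star\|^2\le C\big(R+v\log(1/\delta)\big).$$
Moreover, $\mathbb E\|\hat f-f_\star\|^2\le CR+4\rho^2\gamma$.

*Proof.* Let $h=\hat f-f_\star$, so that $\|h\|\le\|h\|_{H^s}\le2\rho$. Comparing the costs of $\hat f$ and $f_\star$ gives
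$$\|h\|_T^2+\lambda\Psi(\hat f)\le2\langle W,h\rangle_T+\lambda\Psi_\star .$$
Since $\Psi(h)\le2\Psi(\hat f)+2\Psi_\star$, it follows that
$$\|h\|_T^2+\lambda\Psi(h)\le4\langle W,h\rangle_T+4\lambda\Psi_\star .$$

Let $\mathcal E$ be the complement of the exceptional events in Lemmas 4.1 and 4.3, so that $\mathbb P(\mathcal E^c)\le\gamma$. Put $q=\|h\|_T^2+\|h\|_*^2$ and $\Theta=1+8\cdot3^n$. On $\mathcal E$,
$$q\le\Theta\big(\|h\|_T^2+\lambda\Psi(h)\big)+8\rho^2\epsilon^{2s}\le4\Theta\langle W,h\rangle_T+4\Theta\lambda\Psi_\star+8\rho^2\epsilon^{2s}.$$
The definition of $M$, applied to $h/(4\Theta)$, gives $4\Theta\langle W,h\rangle_T\le8\Theta^2M+q/2$. Therefore, on $\mathcal E$,
$$\|h\|^2\le q\le16\Theta^2M+8\Theta\lambda\Psi_\star+16\rho^2\epsilon^{2s}\le C(R+vU),$$
by Lemmas 4.2 and 4.3. The first claim follows from the tail bound on $U$. The second follows from $\mathbb EU\le1$ and from $\|h\|^2\le4\rho^2$ on $\mathcal E^c$. ∎

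## 5 Convergence rates

As in [STR], let $d=\frac{2s}{2s+n}$, $d'=\frac{2n}{2s+n}$ and $r^2=\lambda\Psi_\star+v$. Note that $d'/2=1-d$. Define
$$\lambda_\star=(v/\Psi_\star)^d,\qquad \beta_m=\rho^2\,(v/\rho^2)^{2s/(2s+m)},$$
with $\lambda_\star=\infty$ if $\Psi_\star=0$. In particular $\beta_0=\sigma^2/T$.

Fix $A\ge1$, and let $C_A$ denote a constant that may also depend on $A$. The tuning condition is
$$\lambda\ge\min\{1,\lambda_\star\}/A,\qquad \lambda\Psi_\star\le A\big(\Psi_\star^{d'/2}v^d+v\log(e/\delta)\big).\tag{5.1}$$
For example, $\lambda=\min\{1,\lambda_\star\}$ satisfies it. The burn-in condition, required only when $r<\rho$, is
$$T\ge C_0\,S\,(\rho/r)^{n/s}\log\frac{e\rho}{r\delta}.\tag{5.2}$$

### 5.1 Bound in probability

**Theorem 5.1.** Let $\delta\in(0,1)$ and assume (5.1) and (5.2). With probability at least $1-2\delta$,
$$\|\hat f-f_\star\|^2\le C_A\left(\frac{\sigma^{2d}\,\Psi_\star^{d'/2}}{T^d}+\frac{\sigma^2\log(e/\delta)}{T}+\beta_m\right).$$
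When $m=0$, the last term is absorbed by the second.

*Proof.* Define $\epsilon$ by $\rho^2\epsilon^{2s}=\max\{r^2,\beta_m\}$. If $\epsilon\ge1$, the excess risk is at most $4\rho^2\le4(r^2+\beta_m)$.

Otherwise $r<\rho$, and we apply Theorem 4.4. From $\rho^2\epsilon^{2s}\ge\beta_m$ we get $v\epsilon^{-m}\le\beta_m$. If $\lambda_\star\ge1$, then $v\lambda^{-n/(2s)}\le Av$. If $\lambda_\star<1$, then $v\lambda^{-n/(2s)}=\lambda\Psi_\star(\lambda_\star/\lambda)^{1/d}\le A^2\lambda\Psi_\star$. Finally, $\epsilon^{-n}\le(\rho/r)^{n/s}$. Hence, for $C_0$ large enough,
$$R\le C_A(r^2+\beta_m),\qquad \gamma\le C\Big(\frac\rho r\Big)^{n/s}\Big(\frac{r\delta}{e\rho}\Big)^{cC_0}\le\frac{\delta r^2}{\rho^2}.\tag{5.3}$$

In both cases, it remains to bound $r^2$ by the second part of (5.1). ∎

### 5.2 Bound in expectation

**Theorem 5.2.** Assume (5.1) and (5.2) with $\delta=1$. Then
$$\mathbb E\|\hat f-f_\star\|^2\le C_A\left(\frac{\sigma^{2d}\,\Psi_\star^{d'/2}}{T^d}+\frac{\sigma^2}{T}+\beta_m\right).$$

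*Proof.* Choose the same $\epsilon$. The case $\epsilon\ge1$ is unchanged. Otherwise (5.3) holds with $\delta=1$, and Theorem 4.4 bounds the expectation by $CR+4\rho^2\gamma\le C_A(r^2+\beta_m)$. Conclude with (5.1). ∎

### 5.3 Comparison with the original statements

**Rates.** For $m=0$, our bounds imply those of [STR, Theorems 5.1 and 5.2]. Their probability $1-6\delta$ is informative only for $\delta<1/6$, and then $\log(e/\delta)\le2\log(1/\delta)$. Their term in $\Psi_\star^{d'/4}$ is not needed, and $\Psi_\star=0$ is now allowed. Our constants depend on the domain, the density bounds and the operator. So do theirs, through the entropy constant of their Proposition C.4.

**Tuning.** Write $b=\Psi_\star^{d'/2}v^d=\lambda_\star\Psi_\star$. The proofs in [STR, Appendix I] take $\lambda\Psi_\star$ of order $b+\sqrt{bv\log(e/\delta)}+v\log(1/\delta)$ in probability, and of order $b$ in expectation. Both choices satisfy (5.1). The thresholds displayed in their theorems have different powers of $T$ from these values, and we follow the proofs.

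Their statements also put no upper limit on $\lambda$, but one is necessary. As $\lambda\to\infty$, the estimator approaches the $L^2$-compact set $\mathscr F\cap\ker\mathscr D$. When $\Psi_\star>0$, the distance from $f_\star$ to this set is positive and does not shrink with $T$. If the second part of (5.1) is dropped, our proofs give the same bounds with the additional term $C_A\lambda\Psi_\star$.

**Burn-in.** The condition in [STR, Theorem 5.1] requires $T/S$ to exceed a $\rho$-dependent multiple of
$$r^{-6n/(2s-n)}\log\big(1+C_Lr^{-(4s-n)/(2s-n)}\big)+r^{-4n/(2s-n)}\log(1/\delta).$$
Since $n/s<4n/(2s-n)$, this implies (5.2) when the multiple is large enough.

Their condition in expectation has $\log v$ in place of $\log(1/\delta)$. For $r<\rho$, condition (5.1) and $\Psi_\star\le C\rho^2$ give $v/\rho^2\le r^2/\rho^2\le C_A(v/\rho^2)^d$. Thus $|\log v|\le C_{A,\rho}\log(e\rho/r)$. With large enough constants, their first summand dominates this term and again implies (5.2).

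Because $r^2\ge\sigma^2/T$, condition (5.2) holds for all large $T$ whenever $s>n/2$ and $S$ is bounded.

**Ellipticity.** In case (b) with $\Psi_\star>0$, we have $\beta_{n-1}\le b$ as soon as
$$T\ge(\sigma^2/\rho^2)\,(\rho^2/\Psi_\star)^{n(2s+n-1)/(2s)}.$$
So the rate of [STR] holds on the full Sobolev ball in every dimension after this further burn-in. Before it, the rate can fail.

**Proposition 5.3.** Let $n=d_Y\ge2$, $\Omega=(-1,1)^n$, $V=H^s$, $\rho=\sigma=1$ and $S=2$, and let $s>n/2$ be even. Consider either

1. $\mathscr D=\Delta^{s/2}$ and $\ell_T=cT^{-2s/(2s+n-1)}$, or
2. $\mathscr D=e^{-1/(1-x_1)}\Delta^{s/2}$ and $\ell_T=cT^{-d}/\log^2T$.

For every large $T$ there is a finite family of Markov chains $X_{t+1}=f_\star(X_t)+W_t$ with uniform marginals that satisfy Assumptions 1, 3, 5 and 6 and share one value $\Psi_\star\in(0,T^{-4/d'}]$. For every estimator, some member of the family has excess risk at least $\ell_T$ with probability at least $1/7$.

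The proof is in Appendix D. Both operators have bounded coefficients and are elliptic at every point of $\Omega$, as [STR] require. For $s>2n$ their burn-in conditions hold at large $T$, since $r^2\ge1/T$. With a fixed $\delta<1/42$, their theorems would then give an excess risk of order $1/T$, which contradicts the proposition.

The first example also shows that $\beta_{n-1}$ is optimal in case (b). The second shows that ellipticity must hold up to the boundary, since otherwise $\beta_n$ is optimal up to logarithms.

## 6 Related work and discussion

**Learning with dependent data.** Confining the dependence to a lower-isometry event is the strategy of Ziemann and Tu (2022), who build on the offset complexity of Liang et al. (2015). [STR] follow this strategy and so do we. Theirs is the only earlier proof we know for the physics-informed problem with dependent data. The table compares the steps.

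| Step | [STR] | This paper |
|---|---|---|
| Lower isometry | Fourier truncation, nets, hypercontractivity | Visits to cubes |
| Noise | Chaining, in probability and again in expectation | One Gaussian integral |
| Size of the class | Entropy numbers, splitting off $\ker\mathscr D$ | Pointwise Sobolev inequality |
| Regularizer | Localization with three cases | Included in the norm |

**Origin of the tools.** Lemma 4.1 is a random-design form of the sampling inequalities used for smoothing splines (Utreras, 1988; Arcangéli et al., 2007). Lemma 4.2 is the method of mixtures for self-normalized martingales (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). The quantity $\hat\mu(k)$ plays the role of the effective dimension of Caponnetto and De Vito (2007). The interior estimate in Appendix C is classical (Hörmander, 1985, Section 17.1). We prove the versions we need. Our contribution is their combination, together with the observation that persistence need only be applied to indicators of cubes and, in case (b), to one boundary weight.

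**Physics-informed learning with independent data.** Doumèche et al. (2024) put the physical penalty into a reproducing kernel norm, as we do with $\|\cdot\|_*$. The closest later work is Doumèche (2026), which treats constant coefficients and shows that exact physics without boundary conditions leads to the rate of dimension $n-1$. Theorem 4.5(iii) there is an effective-dimension bound of the same form as Lemma 4.3 in case (b). Proposition 4.2 there is a lower bound built from solutions that decay away from a flat face, and our first example is a Markov-chain version of that construction. Gogolashvili (2026) obtains a parametric term for finite-dimensional null spaces when the kernel and the operator share an eigenbasis. These risk bounds are in expectation and concern ridge estimators on independent samples.

## 7 Conclusions

The mixing-free rates of [STR] follow from three short lemmas and one comparison of costs, for every integer $s>n/2$. An aligned prior gives the rate $1/T$ when the global elliptic estimate holds. Ellipticity alone gives $T^{-2s/(2s+n-1)}$, and this cannot be improved. In both cases the dependence between samples appears only in the burn-in.

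## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- R. Adams and J. Fournier (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- R. Arcangéli, M. C. López de Silanes and J. J. Torrens (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 181–211.
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.
- V. de la Peña, T. L. Lai and Q.-M. Shao (2009). *Self-Normalized Processes*. Springer.
- N. Doumèche (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
- N. Doumèche, F. Bach, G. Biau and C. Boyer (2024). Physics-informed machine learning as a kernel method. *COLT*; arXiv:2402.07514.
- D. Gogolashvili (2026). When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278.
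- L. Hörmander (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.
- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- P.-M. Samson (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* 28, 416–461.
- [STR] A. Scampicchio, L. F. Toso, R. Rickenbach, J. Anderson and M. N. Zeilinger (2025). Physics-informed learning under mixing: How physical knowledge speeds up learning. arXiv:2509.24801; *ICLR* 2026. Our numbering and comments refer to the arXiv version of September 2025.
- E. M. Stein (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- F. Utreras (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52, 1–27.
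- I. Ziemann and S. Tu (2022). Learning with little mixing. *NeurIPS*; arXiv:2206.08269.

# Technical appendix

## A Lower isometry bound (Lemma 4.1)

**A scalar tail bound.** By rescaling $\xi$, Assumption 6 holds for $g=|f|^2$ with any $f\in V$. It then holds for every bounded Borel $g\ge0$ by dominated convergence, because $\sqrt g$ is a bounded almost-everywhere limit of test functions and each $X_t$ has a density. Chernoff's bound with $\xi=u/(S\mu(g^2))$ gives, for $u>0$,
$$\mathbb P\big(\hat\mu(g)\le\mu(g)-u\big)\le\exp\Big(-\frac{Tu^2}{2S\mu(g^2)}\Big).\tag{A.1}$$

**Counting visits.** Take a grid of mesh $\theta\epsilon$, where the constant $\theta\in(0,1]$ is fixed below. For each cell that meets $\Omega$, let $Q$ be the concentric open cube of side $3\theta\epsilon$. These cubes cover $\Omega$, and each point lies in at most $3^n$ of them. By (2.1) and Assumption 1,
$$c(\theta\epsilon)^n\le\mu(Q)\le C(\theta\epsilon)^n,$$
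so there are at most $C(\theta\epsilon)^{-n}$ cubes. Apply (A.1) with $g=\mathbf 1_Q$ and $u=\mu(Q)/2$, and take a union bound. Outside an event of probability at most $C(\theta\epsilon)^{-n}e^{-cT(\theta\epsilon)^n/S}$, every cube satisfies $\hat\mu(Q)\ge\mu(Q)/2$.

**From counts to norms.** Start from $|h(x)|^2\le2|h(y)|^2+2|h(x)-h(y)|^2$. Integrate over $x\in Q$ against $\mu$, and average over $y\in Q$ against $\hat\mu$. By (2.4),
$$\int_Q|h|^2d\mu\le4\int_Q|h|^2d\hat\mu+C\theta^2\sum_{1\le|\alpha|\le s}\epsilon^{2|\alpha|}\|\partial^\alpha h\|_{L^2(Q)}^2 .$$
Summing over $Q$ and using (2.2) gives
$$\|h\|^2\le4\cdot3^n\|h\|_T^2+C\theta^2\big(\|h\|^2+\epsilon^{2s}\|h\|_{H^s}^2\big),$$
with $C$ independent of $\theta$. Fix $\theta$ so that $C\theta^2\le1/2$, and rearrange. ∎

## B Martingale offset complexity bound (Lemma 4.2)

Let $(e_j)$ be an orthonormal basis of $(V,\|\cdot\|_*)$. Each functional $h\mapsto h_i(x)$ has squared norm at most $k(x)$, so $\sum_j|e_j(x)|^2\le d_Yk(x)$.

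Fix $J$, let $\Phi_t$ be the matrix with columns $e_1(X_t),\dots,e_J(X_t)$, and put
$$G=\frac1T\sum_t\Phi_t^\top\Phi_t,\qquad Z=\frac1T\sum_t\Phi_t^\top W_t .$$
On the span of $e_1,\dots,e_J$, the supremum that defines $M$ equals $M_J=Z^\top(I+G)^{-1}Z$. By density, $M_J\uparrow M$.

For $z\in\mathbb R^J$, apply Assumption 3 successively to the $\mathcal G_t$-measurable vectors $\Phi_tz/(\sigma\sqrt T)$. This gives
$$\mathbb E\exp\big(z^\top Z/\sqrt v-\tfrac12z^\top Gz\big)\le1 .$$
Average over $z\sim\mathcal N(0,I)$ and complete the square to obtain
$$\mathbb E\big[\det(I+G)^{-1/2}e^{M_J/(2v)}\big]\le1 .$$
Since $\log\det(I+G)\le\operatorname{tr}G\le d_Y\hat\mu(k)$, monotone convergence yields
$$\mathbb E\exp\Big(\frac M{2v}-\frac{d_Y}2\hat\mu(k)\Big)\le1 .$$
Let $U$ be the positive part of the exponent and apply Markov's inequality. ∎

## C The envelope (Lemma 4.3)

### C.1 Cases (a) and (c)

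By (2.2) and (2.3), for all $x\in\Omega$ and $\eta>0$,
$$|h(x)|^2\le C\eta^{-n}\big(\|h\|^2+\eta^{2s}\|h\|_{H^s}^2\big).\tag{C.1}$$
In case (a), take $\eta^{2s}=\min\{1,\lambda\}$. The bracket is then at most $(1+K)\|h\|_*^2$, so the constant $k=C(1+\lambda^{-n/(2s)})$ is an envelope. In case (c), take $\eta=\epsilon$, which gives $k=C\epsilon^{-n}$. ∎

This completes the proof under the estimate used in [STR]. The next subsection is needed only to do without that estimate.

### C.2 Case (b)

**Dimension one.** If $n=1$, the leading coefficients are bounded away from zero. By (2.2), for $\eta\le1$,
$$\|h\|_{H^s}^2\le C\Psi(h)+C\sum_{j<s}\|h^{(j)}\|^2\le C\big(\Psi(h)+\eta^{2-2s}\|h\|^2+\eta^2\|h\|_{H^s}^2\big).$$
Taking $\eta$ small gives case (a). From now on, $n\ge2$.

**Interior estimate.** We claim that there is a constant $\eta_0\in(0,1]$ such that
$$|h(x)|^2\le C\eta^{-n}\big(\|h\|^2+\eta^{2s}\Psi(h)\big)\quad\text{if }\eta\le\eta_0\text{ and }B(x,\eta)\subset\Omega.\tag{C.2}$$
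On the unit ball $B$, put $u(y)=h_i(x+\eta y)$ and $L=\sum_\alpha\eta^{s-|\alpha|}p_{i,\alpha}(x+\eta y)\partial^\alpha$. Write $\|\cdot\|_B$ for the $L^2(B)$ norm. By scaling, it suffices to prove $|u(0)|\le C(\|u\|_B+\|Lu\|_B)$. By density we may take $u\in C^\infty(\overline B)$.

By compactness, the symbol of $L_0=\sum_{|\alpha|=s}p_{i,\alpha}(x)\partial^\alpha$ has modulus at least $c|\xi|^s$. Plancherel's theorem and Poincaré's inequality give $\|z\|_{H^s(B)}\le C\|L_0z\|_B$ for $z\in H_0^s(B)$. The coefficients of $L-L_0$ tend to zero with $\eta$, uniformly in $x$. So the same inequality holds for $L$ when $\eta\le\eta_0$.

Let $w=1-|y|^2$, and set
$$a_j=\sum_{|\alpha|=j}\|w^j\partial^\alpha u\|_B,\qquad a'=\sum_{j<s}a_j,\qquad a=a'+a_s .$$
Leibniz's rule gives $\|\partial^\alpha(w^su)-w^s\partial^\alpha u\|_B\le Ca'$ for $|\alpha|\le s$. Taking $z=w^su$, we obtain $a\le C(\|Lu\|_B+a')$.

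For $1\le j<s$, one integration by parts in $\int_Bw^{2j}(\partial^\alpha u)^2$ gives
$$a_j^2\le Ca_{j-1}(a_j+a_{j+1})\le Ca_{j-1}a .$$
By induction, $a_j\le Ca_0^{2^{-j}}a^{1-2^{-j}}$. Young's inequality then gives $a'\le\zeta a+C_\zeta a_0$ for every $\zeta>0$. For small $\zeta$ we conclude that $a\le C(\|Lu\|_B+\|u\|_B)$. The Sobolev imbedding on the ball of radius $1/2$ gives $|u(0)|\le Ca$, which proves the claim.

**The boundary layer.** Let $\chi(x)=\min\{1,\epsilon/\operatorname{dist}(x,\partial\Omega)\}^n$. If $\operatorname{dist}(x,\partial\Omega)\le\epsilon$, use (C.1) with $\eta=\epsilon$. Otherwise use the interior estimate with $\eta=\min\{\eta_0,\lambda^{1/(2s)},\operatorname{dist}(x,\partial\Omega)\}$. This shows that
$$k=C\big(1+\lambda^{-n/(2s)}+\epsilon^{-n}\chi\big)$$
is an envelope. By (2.1),
$$\mu(\chi)=\int_0^1\mu(\chi>u)\,du\le C\epsilon\int_0^1u^{-1/n}du\le C\epsilon .$$
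Apply (A.1) with $g=1-\chi$ and $u=\epsilon$. Outside an event of probability at most $e^{-T\epsilon^2/(2S)}\le e^{-T\epsilon^n/(2S)}$, we have $\hat\mu(\chi)\le C\epsilon$. Hence $\hat\mu(k)\le C(\lambda^{-n/(2s)}+\epsilon^{1-n})$. ∎

## D The counterexamples (Proposition 5.3)

**The chains.** Let $\mu$ be uniform on $\Omega$. Take a scalar function $g$ with $|g|\le1/6$, $\|g\|_{H^s}\le1$ and $\mu(g)=\mu(x_1g)=0$. Start from $X_0\sim\mu$, and move from $x$ to $y$ with density $1+3g(x)y_1$ relative to $\mu$.

The conditional mean is $f_\star=(g,0,\dots,0)$. Given the past, the coordinates of $W_t$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives Assumption 3 with $\sigma=1$.

The two moment conditions make $\mu$ invariant and make the two-step transition density equal to $1$. So the even-indexed states are i.i.d., and so are the odd-indexed ones. The Cauchy–Schwarz inequality between these two groups, together with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives Assumption 6 with $S=2$.

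**Testing.** We follow Assouad's method (Tsybakov, 2009, Chapter 2). Let $\phi_1,\dots,\phi_P$ be orthonormal in $L^2(\mu)$, with $\|\sum_j\omega_j\phi_j\|_{H^s}^2\le CT$ for all $\omega\in\{\pm1\}^P$. Suppose that they and a further function $g_0$ are orthogonal to $1$ and $x_1$. Put
$$g_\omega=g_0+\sqrt{c_1/T}\,\sum_j\omega_j\phi_j .$$
If the constant $c_1\le1/48$ and $\|g_0\|_{H^s}$ are small enough, the Sobolev imbedding shows that every $g_\omega$ defines a chain as above.

Suppose $\omega$ and $\omega'$ differ in one sign. Bound the Kullback–Leibler divergence of each transition by its $\chi^2$ divergence. The divergence between the two laws of $(X_0,\dots,X_T)$ is then at most $6T\|g_\omega-g_{\omega'}\|^2=24c_1\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw $\omega$ uniformly. Given an estimator $\tilde f$, guess $\omega_j$ by the sign of $\mu((\tilde f_1-g_0)\phi_j)$. Each guess is wrong with probability at least $1/4$. The number of wrong guesses is at most $P$ and has mean at least $P/4$, so it is at least $P/8$ with probability at least $1/7$. By Bessel's inequality, each wrong guess contributes at least $c_1/T$ to the excess risk. Thus, for some $\omega$, the excess risk is at least $c_1P/(8T)$ with probability at least $1/7$.

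**First example.** Let $J=\lfloor T^{1/(2s+n-1)}\rfloor$. For $j=(j_2,\dots,j_n)\in\{1,\dots,J\}^{n-1}$, let $\phi_j$ be the normalization of
$$e^{\pi|j|x_1}\prod_{i=2}^n\sin(\pi j_ix_i),$$
where $|j|$ is the Euclidean norm. These $P=J^{n-1}$ functions are harmonic and odd in $x_2$. For each $\alpha$, the derivatives $\partial^\alpha\phi_j$ are mutually orthogonal and have norm at most $(CJ)^{|\alpha|}$. Hence $\|\sum_j\omega_j\phi_j\|_{H^s}^2\le CPJ^{2s}\le CT$.

Take $g_0=\tau\sin(\pi x_2)$. Then $\Psi_\star=\tau^2\pi^{2s}/2$ for every $\omega$, and $\tau>0$ can be as small as we like. Finally, $P/T\ge cT^{-2s/(2s+n-1)}$.

**Second example.** Let $J=T^{1/(2s+n)}$ and $g_0=0$. For large $T$, the slab $\{x\in\Omega:1-x_1<1/\log^2T\}$ contains $P\ge cJ^n/\log^2T$ disjoint cubes of side $1/J$. Fix a nonzero $\psi\in C_c^\infty((0,1)^n)$, and let the $\phi_j$ be normalized copies of $\partial_1^2\psi$ rescaled to these cubes. They are orthogonal to $1$ and $x_1$, and $\|\sum_j\omega_j\phi_j\|_{H^s}^2\le CPJ^{2s}\le CT$.

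The supports are disjoint, so $\Psi_\star$ does not depend on $\omega$. It is positive because $\Delta^{s/2}$ is injective on test functions, and it is at most $Ce^{-2\log^2T}\le T^{-4/d'}$ for large $T$. Finally, $P/T\ge cT^{-d}/\log^2T$. ∎
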